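# Sensor placement against the worst incompressible flow: Minimax rates and a critical perturbation size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kalman–Bucy error of the best network of $n$ averaging sensors for a convection-diffusion process whose velocity is perturbed by the worst incompressible field of speed at most $M$. The dimension is $d=2,3$, the diffusivity and the sensor noise are fixed, and the filter knows the initial state and the perturbed flow. The process noise has finitely many smooth modes, which satisfy the boundary conditions and are not all constant. For time-dependent perturbations we find the order of the minimax error for every $M$. It is $n^{-1/2}$ up to $M\asymp n^{(d+4)/(4d+8)}$, then grows as a power of $M$, and saturates at $n^{-2/(d+4)}$. For stationary perturbations the order is $n^{-1/2}$ if and only if $M=O(n^{3/8})$. Below the critical size we obtain the sharp constant and characterize the limiting sensor distributions; for one noise mode they concentrate where its modulus is largest. At the critical size, and for time-dependent perturbations also above it, networks of optimal order must spread over the whole region where the modes have nonzero gradient.

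## 1 Introduction

Sensors that monitor temperature or contaminants are installed once, while the flow that carries these quantities keeps changing. A designer therefore needs to know how much accuracy an unfavorable flow can cost, and whether this risk should alter the layout of the network.

The filtering approach to sensor placement goes back to Bensoussan [2, 3], who minimized the trace of the solution of an operator Riccati equation. Burns and Rautenberg [5] developed it for stationary and mobile networks. Our starting point is the work of Hintermüller, Rautenberg, Mohammadi and Kanitsar [9]. They perturb the velocity by stationary incompressible fields and prove that the Riccati solution is differentiable in the perturbation. They then show that a criterion containing the worst directional derivative has a minimizer. That criterion is a linearization, and the position of its minimizers is explored numerically.

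The role of the number of sensors has been studied for given dynamics. Zhang and Morris [16] compare the number and the quality of sensors. Tzoumas, Jadbabaie and Pappas [14] give limits in finite dimensions, and Wang, Agrawal and Panagou [15] bound the error of randomly located sensors. In finite dimensions, an error proportional to the square root of the observation noise variance is a classical small-noise law; see [13]. Clustering of sensors is familiar from optimal design [11] and Bayesian inverse problems [6]. To our knowledge, neither the order of the worst-case error over a class of flows nor its effect on the optimal layout has been determined.

We treat the worst-case problem without linearization. Perturbations are bounded by $M$ in the maximum norm, which is weaker than the norms in [9]. We assume a bounded baseline flow, a known initial state, and finitely many smooth noise modes that satisfy the boundary conditions and are not all constant. As in [9], the filter knows the perturbed flow. For time-dependent perturbations the minimax error has the following order.

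| | small $M$ | intermediate $M$ | large $M$ |
|---|---|---|---|
| $d=2$ | $n^{-1/2}$ for $M\le n^{3/8}$ | $M^{4/7}n^{-5/7}$ | $n^{-1/3}$ for $M\ge n^{2/3}$ |
| $d=3$ | $n^{-1/2}$ for $M\le n^{7/20}$ | $M^{10/17}n^{-12/17}$ | $n^{-2/7}$ for $M\ge n^{5/7}$ |

A fixed lattice of sensors of radius $\asymp n^{-1/d}$ attains these rates. Conversely, a single flow forces them on every network, including mobile networks designed for that flow. For stationary perturbations the critical size is $n^{3/8}$ in both dimensions. The optimal layout changes at the critical size. Below it, the limiting sensor distribution solves a convex design problem that does not involve the flow. At it, a network that neglects a region where the noise modes vary loses an unbounded factor.

The worst flows move many small fluid parcels back and forth across the gradient of a noise mode, each with its own time signature. Different parcels then record orthogonal components of the same white noise, and one noise source acts like many. The signatures are borrowed from code and frequency division multiplexing. The matching upper bounds come from singular value estimates based on Nash's flow-independent smoothing bound [12].

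Section 2 states the problem and collects tools. Sections 3 and 4 contain the upper and lower estimates. The main results, Theorems 12–15, are proved in Section 5, and Section 6 lists what remains open.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, and let $\partial\Omega_D$ be a closed part of its boundary, representing inlets and outlets. Let $E(\Omega)$ consist of the functions in $C^\infty(\overline\Omega)$ that vanish near $\partial\Omega_D$, and let $V$ be its closure in $H^1(\Omega)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

Fix $T,\alpha>0$. A *flow* is a field $\mathbf w\in L^\infty((0,T)\times\Omega)^d$ with $(\mathbf w(t),\nabla\varphi)=0$ for all $\varphi\in E(\Omega)$ and a.e. $t$. Thus a flow is divergence free and tangential on the walls. We fix a stationary baseline flow $\mathbf v$ and write $\mathbf w=\mathbf v+\mathbf h$. For $M\in[0,\infty]$, let $\mathcal H_M$ be the set of flows $\mathbf h$ with $\|\mathbf h\|_\infty\le M$, and let $\mathcal H_M^{\rm st}$ be the stationary ones. Define $A(t):V\to V^*$ by
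$$\langle A(t)f,g\rangle=\alpha(\nabla f,\nabla g)+(\mathbf w(t)\cdot\nabla f,g).$$
The state and the output satisfy
$$du=-A(t)u\,dt+B\,d\eta,\quad u(0)=0,\qquad dz=C(t)u\,dt+d\nu,\quad z(0)=0,$$
where $\eta$ and $\nu$ are independent standard Wiener processes in $\mathbb R^m$ and $\mathbb R^n$. A known initial state or source would not change the estimation error.

**Assumption 1.** *We have $By=\mathbf b\cdot y$, where $b_1,\dots,b_m\in C^2(\overline\Omega)\cap V$ are linearly independent and not all constant, and $(\nabla b_k,\nabla g)=-(\Delta b_k,g)$ for all $g\in V$.*

This assumption is in force throughout. It holds for any independent functions in $C_c^2(\Omega)$. It excludes the constant mode used in the numerical tests of [9].

A *network* $C\in\mathcal N_n$ is given by $(C(t)f)_i=(K_i(t),f)$, $i=1,\dots,n$, where $K_i\in L^\infty(0,T;L^2(\Omega))$ and each $K_i(t)$ is a probability density. Sensors may therefore have any shape and follow any prescribed path. In a *ball network*, the sensors average over fixed balls $\mathbb B(\hat x_i,\varrho)\subset\Omega$ of a common radius, with repeated locations allowed. Put
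$$\mu_{C,t}=\frac1n\sum_iK_i(t,x)\,dx,\qquad \mu_C=\frac1T\int_0^T\mu_{C,t}\,dt .$$
These are probability measures on $\overline\Omega$, and Jensen's inequality gives
$$|C(t)f|^2\le n\int f^2\,d\mu_{C,t}.\tag{1}$$

Let $e(t)=u(t)-\mathbb E[u(t)\mid z(s),\,s\le t]$, let $\Sigma(t)$ be its covariance, and set
$$J(C,\mathbf h)=\int_0^T\operatorname{Tr}\Sigma(t)\,dt=\int_0^T\mathbb E\|e(t)\|^2\,dt .$$

**Problem $(\mathbb P)$.** *For large $n$, determine*
$$\mathcal J(n,M)=\inf_{C\in\mathcal N_n}\sup_{\mathbf h\in\mathcal H_M}J(C,\mathbf h),\qquad \mathcal J^{\rm st}(n,M)=\inf_{C\in\mathcal N_n}\sup_{\mathbf h\in\mathcal H^{\rm st}_M}J(C,\mathbf h),$$
*and describe the networks that nearly attain these values.*

The constants in $\lesssim$ and $\asymp$ depend on $\Omega,\partial\Omega_D,\alpha,T,\mathbf v,\mathbf b$ and on objects declared fixed. They never depend on $n$, $M$ or $\mathbf h$. We write
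$$p=\frac{d+2}{3d+8},\qquad \gamma=\frac{d+4}{4d+8},\qquad M_1=1+M,$$
so that $p(1+2\gamma)=1/2$. For a probability measure $\mu$ on $\overline\Omega$, let
$$\mathsf G(\mu)=\int\mathbf b\mathbf b^\top d\mu,\qquad \Phi(\mu)=\operatorname{Tr}\big(B\,\mathsf G(\mu)^{-1/2}B^*\big),$$
with $\Phi(\mu)=\infty$ if $\mathsf G(\mu)$ is singular. The functional $\Phi$ is convex, positive and weakly lower semicontinuous. It therefore has a minimum $\Phi_*\in(0,\infty)$.

### 2.1 The evolution family

The convective part of $A(t)$ is skew on $V$. Hence the variational solution $f(t)=S(t,s)f(s)$ of $\dot f+Af=0$ satisfies
$$\tfrac{d}{dt}\|f\|^2=-2\alpha\|\nabla f\|^2.\tag{2}$$
Testing with $(f-k)_+$, $k\ge0$, shows that $S(t,s)$ preserves positivity and is a contraction on $L^\infty$. Its adjoint is an evolution of the same kind, so $S(t,s)$ is also a contraction on $L^1$.

For a bounded measurable family $G(s):\mathbb R^m\to L^2(\Omega)$, define $\mathcal T_G:L^2(0,T;\mathbb R^m)\to L^2(0,T;L^2(\Omega))$ by
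$$\mathcal T_Gy(t)=\int_0^tS(t,s)G(s)y(s)\,ds ,$$
and let $\mathcal Iy(t)=\int_0^ty$. The columns of $F(t):=A(t)B$ are $\mathbf w\cdot\nabla b_k-\alpha\Delta b_k$. For $\mathbf h\in\mathcal H_M$ they are $\lesssim M_1$ in $L^\infty$, as are the columns of $A(t)^*B$. The function $\psi=B\mathcal Iy-\mathcal T_By$ solves $\dot\psi+A\psi=F\mathcal Iy$ with $\psi(0)=0$. Therefore
$$\mathcal T_B=B\mathcal I-\mathcal E,\qquad \mathcal E:=\mathcal T_F\,\mathcal I.\tag{3}$$

### 2.2 Singular values and filtering

The singular values of compact operators satisfy $s_{j+k-1}(X+Y)\le s_j(X)+s_k(Y)$ and $s_{j+k-1}(XY)\le s_j(X)s_k(Y)$, and $s_k(\mathcal I)\lesssim1/k$; see [8]. For a Hilbert–Schmidt operator, put $\operatorname{ld}(X)=\sum_k\log(1+s_k(X)^2)$. Comparison with an integral gives, for fixed $q>1$,
$$\sum_{k\ge1}\log(1+xk^{-q})\lesssim x^{1/q}\qquad(x\geq 0).\tag{4}$$

We use two published results. The first is the Riccati equation [2]. We need it only for $f\in\operatorname{ran}B$, where it reads
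$$\tfrac d{dt}(\Sigma f,f)=|B^*f|^2-|C\Sigma f|^2-2(\Sigma f,A^*f),\qquad\Sigma(0)=0.\tag{5}$$

For the second, let $\zeta(t)=\int_0^tX(t,s)\,d\eta(s)$ be a finite-dimensional process with a square integrable deterministic kernel, and let $X$ also denote the integral operator with that kernel. Suppose that $\zeta$ is observed in independent standard white noise, and let $\hat\zeta$ be its causal conditional mean. Then
$$\int_0^T\mathbb E|\zeta-\hat\zeta|^2\,dt=\operatorname{ld}(X).\tag{6}$$
Both sides equal twice the mutual information between signal and observation. For the left side this is Duncan's theorem [7], and for the right side it is the Gaussian channel formula [10].

Our lower bounds rest on a Gaussian form of the Bayesian Cramér–Rao inequality (compare [4]).

**Lemma 1.** *Let $Y\in H^1(0,t;\mathbb R^m)$ with $Y(0)=0$, and let $\phi=BY-\mathcal T_FY$. For every $f\in L^2(\Omega)$,*
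$$(\phi(t),f)^2\le(\Sigma(t)f,f)\int_0^t\big(|\dot Y|^2+|C\phi|^2\big)\,ds .$$

*Proof.* For deterministic $g\in L^2(0,t;\mathbb R^n)$ we have
$$(u(t),f)-\int_0^t g\cdot dz=\int_0^t a\cdot d\eta-\int_0^t g\cdot d\nu,$$
where $a$ represents the functional $y\mapsto(\mathcal T_By(t),f)-\int_0^t g\cdot C\mathcal T_By$. The variance of this variable is $\int_0^t(|a|^2+|g|^2)$. By Gaussianity, its infimum over $g$ is $(\Sigma(t)f,f)$. By (3) we have $\phi=\mathcal T_B\dot Y$, so $(\phi(t),f)=\int_0^t(a\cdot\dot Y+g\cdot C\phi)$. Apply the Cauchy–Schwarz inequality and minimize over $g$. □

## 3 Upper Estimates

### 3.1 Singular values of the input map

**Lemma 2.** *For every flow, $s_k(\mathcal T_G)^2\lesssim \operatorname{ess\,sup}_s\|G(s)\|^2\;k^{-(d+4)/(d+2)}$.*

*Proof.* Normalize so that $\|G(s)\|\le1$. Combine Nash's inequality $\|f\|^{2+4/d}\lesssim\|f\|_{H^1}^2\|f\|_{L^1}^{4/d}$ with (2) and the $L^1$ contraction. For a solution with $\|f(s)\|_{L^1}\le1$, the function $y=e^{-2\alpha t}\|f(t)\|^2$ then obeys $\dot y\le-cy^{1+2/d}$. As in [12], it follows that $\|S(t,s)\|_{L^1\to L^2}\lesssim(t-s)^{-d/4}$. Since $\Omega$ has finite measure, the Hilbert–Schmidt norm obeys the same bound.

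Let $L\in\mathbb N$, $t_l=lT/L$ and $S_l=S(t_l,t_{l-1})$. Truncating the singular value decomposition gives $S_l=S_l'+S_l''$, with $\|S_l'\|\le1/2$ and $\operatorname{rank}S_l''\lesssim L^{d/2}$. For $s\in(t_{j-1},t_j)$ and $t\in(t_{l-1},t_l)$ with $j<l$, the kernel of $\mathcal T_G$ is
$$S(t,t_{l-1})\,S_{l-1}\cdots S_{j+1}\,S(t_j,s)\,G(s).$$
Replace $S_i$ by $S_i'$ in all these products, one index $i$ at a time, and call the resulting operator $\mathcal T'$. Each step changes the operator by one that factors through $S_i''$. Hence $\mathcal T_G-\mathcal T'$ has rank at most an integer $r\asymp L^{1+d/2}$.

On the block $(j,l)$, $j\le l$, the kernel of $\mathcal T'$ has norm at most $2^{1+j-l}$. Thus $\|\mathcal T'\|_{\rm HS}^2\lesssim1/L$, and
$$s_{2r}(\mathcal T_G)^2\le s_r(\mathcal T')^2\lesssim\frac1{rL}\asymp r^{-(d+4)/(d+2)} .$$
The claim follows because $L$ is arbitrary, $s_k$ is nonincreasing and $s_1\lesssim1$. □

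**Proposition 3.** *Let $\mathbf h\in\mathcal H_M$. Then:*

(a) $\operatorname{ld}(\sqrt n\,\mathcal T_B)\lesssim\min\{n^{(d+2)/(d+4)},\ \sqrt n+\operatorname{ld}(\sqrt n\,\mathcal E)\}$.

(b) $\operatorname{ld}(\sqrt n\,\mathcal E)\lesssim(nM_1^2)^p$.

(c) *If $\mathbf h$ is stationary, then* $\operatorname{ld}(\sqrt n\,\mathcal E)\lesssim(nM_1^4)^{1/5}+n^{1/3}$.

*Proof.* The first bound in (a) follows from Lemma 2 and (4). The second follows from (4) and $s_{2k-1}(\mathcal T_B)^2\lesssim k^{-2}+s_k(\mathcal E)^2$, which is a consequence of (3). For (b), use (4) and
$$s_{2k-1}(\mathcal E)^2\le s_k(\mathcal T_F)^2s_k(\mathcal I)^2\lesssim M_1^2k^{-1/p}.$$

For (c), complexify and extend inputs by zero to $(0,\infty)$. The Fourier transform of $e^{-t}\mathcal Ey$ is that of $e^{-t}y$ multiplied by
$$\sigma(\omega)=(1+i\omega)^{-1}(1+i\omega+A)^{-1}F .$$
Hence $s_k(\mathcal E)\lesssim s_k(X)$, where $X:L^2(0,T;\mathbb C^m)\to L^2(\mathbb R;L^2(\Omega))$ has kernel $\sigma(\omega)e^{-i\omega t}$.

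Let $f$ be a column of $F$ and let $g=(1+i\omega+A)^{-1}f$. Testing this equation with $g$ gives
$$|1+i\omega|\,\|g\|\le\|\mathbf w\|_\infty\|\nabla g\|+\|f\| .$$
Plancherel's theorem and (2) give $\int\|\nabla g\|^2d\omega\lesssim\|f\|^2$. Since $\|f\|\lesssim M_1$, we obtain for all $W\ge0$
$$\int_{|\omega|>W}\|\sigma\|^2d\omega\lesssim M_1^4(1+W)^{-4}+M_1^2(1+W)^{-3}.$$

Take $W=k/(2eT)$. For $|\omega|\le W$, replace $e^{-i\omega t}$ by its Taylor polynomial of degree $k-1$; the error is at most $2^{-k}$. For $|\omega|>W$, replace it by zero. This approximates $X$ by an operator of rank at most $mk$, with squared Hilbert–Schmidt error $\lesssim M_1^4k^{-4}+M_1^2k^{-3}$. Thus $s_k(\mathcal E)^2\lesssim M_1^4k^{-5}+M_1^2k^{-4}$. Now use (4) and Young's inequality in the form $(nM_1^2)^{1/4}\le(nM_1^4)^{1/5}+n^{1/3}$. □

### 3.2 Regular networks

**Definition 4.** *A sequence of ball networks $C_n\in\mathcal N_n$ is regular if there is a fixed $\Lambda\ge1$ such that, for all large $n$ and all $f\in H^1(\Omega)$,*
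$$|C_nf|^2\le\Lambda n\|f\|^2,\qquad\|f\|^2\le\Lambda\big(n^{-1}|C_nf|^2+n^{-2/d}\|\nabla f\|^2\big).\tag{7}$$

The second inequality is the usual one for volume averages in data assimilation [1]. Set $\mathsf G_n=n^{-1}(C_nB)^*C_nB$. Applying (7) to $f=By$ shows that $\mathsf G_n\gtrsim I$ for large $n$.

**Lemma 5.** *Fix a strictly positive probability density $\rho\in C(\overline\Omega)$ and $L\ge2$. There is a regular sequence with $\mathsf G_n\ge(1-1/L)\,\mathsf G(\rho\,dx)-o(1)I$.*

*Proof.* Define $l$ by $nl^d\min\rho=L$, and consider the $\asymp n$ cubes $Q$ of the lattice $l\mathbb Z^d$ that lie in $\Omega$. Place $\lfloor n\int_Q\rho\rfloor$ sensors on the ball inscribed in $Q$, and distribute the remaining sensors evenly over these balls. Each ball carries a bounded number of sensors, which gives the first inequality in (7). It carries at least $(1-1/L)n\int_Q\rho$ sensors, which gives the bound on $\mathsf G_n$ by Riemann sums.

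By the interior cone property, the concentric balls of radius $c_\Omega l$ cover $\Omega$ when $l$ is small, and their overlap is bounded. Apply Poincaré's inequality on each of them to an $H^1$ extension of $f$, subtracting the mean over the sensor ball. Summation gives $\|f\|^2\lesssim l^d|C_nf|^2+l^2\|f\|_{H^1}^2$. For large $n$ the term $l^2\|f\|^2$ is absorbed on the left. □

**Proposition 6.** *Fix a regular sequence $(C_n)$.*

(a) *For large $n$ and every flow $\mathbf h$, $J(C_n,\mathbf h)\lesssim n^{-1}\operatorname{ld}(\sqrt n\,\mathcal T_B)+n^{-2/d}$.*

(b) *If flows $\mathbf h_n$ satisfy $\|\mathbf h_n\|_\infty=o(\sqrt n)$ and $\operatorname{ld}(\sqrt n\,\mathcal E)=o(\sqrt n)$, then*
$$\sqrt n\,J(C_n,\mathbf h_n)\le T\operatorname{Tr}(B\mathsf G_n^{-1/2}B^*)+o(1).$$

*Proof.* Write $C=C_n$ and $[\![X]\!]^2=\int_0^T\mathbb E\|X\|^2dt$. The Itô isometry and (2) give $[\![\nabla u]\!]\lesssim1$. Conditional expectation is an orthogonal projection that commutes with $\nabla$, so $[\![\nabla e]\!]\lesssim1$. By (6),
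$$[\![Ce]\!]^2=\operatorname{ld}(C\mathcal T_B)\le\Lambda\operatorname{ld}(\sqrt n\,\mathcal T_B).$$
Part (a) now follows from (7).

Under the hypotheses of (b), part (a) and Proposition 3(a) give $[\![e]\!]^2\lesssim n^{-1/2}$. We first show that the error lies almost in $\operatorname{ran}B$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $(\operatorname{ran}CB)^\perp$. By (3), $\Pi C\mathcal T_B=-\Pi C\mathcal E$. Apply (6) to the observation $\Pi z$. Conditioning on all of $z$ can only reduce the error, so
$$[\![\Pi Ce]\!]^2\le\operatorname{ld}(\Pi C\mathcal E)=o(\sqrt n).$$
Write $Ce=CB\tilde y+\Pi Ce$. Then $|\tilde y|\lesssim\|e\|$, and (7) gives $[\![e-B\tilde y]\!]^2=o(n^{-1/2})$, because $2/d>1/2$. Consequently the orthogonal decomposition $e=B\xi+r$, with $r\perp\operatorname{ran}B$, satisfies $[\![r]\!]^2=o(n^{-1/2})$.

Let $y\in\mathbb R^m$ be a unit vector and let $f=B(B^*B)^{-1}y$. Then $B^*f=y$ and $(e,f)=\xi\cdot y$. Integrating (5) yields
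$$\int_0^T|C\Sigma f|^2dt\le T+O\big((1+\|\mathbf h_n\|_\infty)[\![e]\!]^2\big)=T+o(1).$$
Moreover,
$$C\Sigma f=CB\,\mathbb E[\xi\xi^\top]y+\mathbb E[(\xi\cdot y)\,Cr].$$
The $L^1(0,T)$ norm of the last term is at most $\sqrt{\Lambda n}\,[\![\xi]\!][\![r]\!]=o(1)$.

Let $\Xi=T^{-1}\int_0^T\mathbb E[\xi\xi^\top]dt$. Averaging in time gives $|CB\Xi y|\le1+o(1)$, uniformly in $y$. This says that $|(n\mathsf G_n)^{1/2}\Xi|\le1+o(1)$. The matrix $(n\mathsf G_n)^{1/2}\Xi$ is similar to the symmetric matrix $(n\mathsf G_n)^{1/4}\Xi(n\mathsf G_n)^{1/4}$. Hence $\Xi\le(1+o(1))(n\mathsf G_n)^{-1/2}$. Since $J=T\operatorname{Tr}(B\Xi B^*)+[\![r]\!]^2$, part (b) follows. □

## 4 Lower Estimates

### 4.1 The unperturbed flow

**Proposition 7.** *If $C_n\in\mathcal N_n$ and $\mu_{C_n}\rightharpoonup\mu$ along a subsequence, then $\liminf\sqrt n\,J(C_n,\mathbf 0)\ge T\Phi(\mu)$ along that subsequence. In particular, $\liminf\sqrt n\inf_{C\in\mathcal N_n}J(C,\mathbf 0)\ge T\Phi_*$.*

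*Proof.* Fix $f\in L^2(\Omega)$ and a smooth $Z:[0,\infty)\to\mathbb R^m$ supported in some interval $[0,L]$. For $t\ge L/\sqrt n$, take $Y(s)=n^{-1/2}Z(\sqrt n(t-s))$. Lemma 1 implies
$$(\Sigma(t)f,f)\ge2(\phi(t),f)-\int_0^t\big(|\dot Y|^2+|C_n\phi|^2\big)ds .$$
The function $\mathcal T_FY$ is $O(1/n)$ in $L^\infty$ and vanishes for $s<t-L/\sqrt n$. By (1), the right side is therefore at least
$$n^{-1/2}\Big(2(BZ(0),f)-\int_0^\infty|Z'|^2\Big)-n\int_0^tY^\top\mathsf G(\mu_{C_n,s})Y\,ds-O(1/n).$$
Integrate in $t$ and use Fubini's theorem in the term containing $\mathsf G$. With $\Gamma=(\mathsf G(\mu)+\delta I)^{1/2}$ and $\delta>0$, we get
$$\liminf\sqrt n\int_0^T(\Sigma f,f)\,dt\ge T\Big(2(BZ(0),f)-\int_0^\infty\big(|Z'|^2+|\Gamma Z|^2\big)\Big).$$
Let $Z$ tend in $H^1(0,\infty)$ to $s\mapsto e^{-s\Gamma}\Gamma^{-1}B^*f$. The right side tends to $T(B\Gamma^{-1}B^*f,f)$. Sum over an orthonormal basis of $\operatorname{ran}B$ and let $\delta\downarrow0$. The last assertion follows from weak compactness. □

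### 4.2 Flows that carry many parcels

Fix a point of $\Omega$ at which some mode $b=b_k$ has nonzero gradient. Choose orthonormal coordinates in which this point is $0$ and $\nabla b(0)=\beta\mathbf e_1$ with $\beta>0$. We also fix the following objects.

- Smooth divergence-free fields $\mathbf W_a$, linear in $a\in\mathbb R^d$, supported in $\mathbb B(0,2)$ and equal to $a$ on $\mathbb B(0,1)$. They are obtained by cutting off a stream function or a vector potential.
- A number $\Lambda_0\ge5$ with $\|\mathbf W_a\|_\infty\le\Lambda_0|a|/\sqrt2$.
- A radial probability density $\chi\in C_c^\infty(\mathbb B(0,1))$.
- A ball $D$ centered at $0$, with $\overline{2D}\subset\Omega$ and $|\nabla b-\beta\mathbf e_1|\le\beta/(24\Lambda_0)$ on $D$. Every sufficiently small ball will do.

Set $\kappa=(96\alpha\Lambda_0\|\Delta\chi\|_{L^1})^{-1}$ and $U_0=\max\{1,24\alpha\|\Delta b\|_\infty/\beta\}$. For $\varepsilon>0$, put $\tau=\kappa\varepsilon^2$ and call the intervals $I_l=[l\tau,(l+1)\tau]$ *windows*.

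**Definition 8.** *A flow $\mathbf w$ is a stirring with parameters $(\varepsilon,U,\omega,N)$ if it is supported in $D$, satisfies $\|\mathbf w\|_\infty\le\Lambda_0U$, and has the following two properties.*

(S1) *There are $P\asymp\varepsilon^{-d}$ Lipschitz curves $x_j(s)$ such that the balls $\mathbb B(x_j(s),\varepsilon)\subset D$ are disjoint at each time. On the $j$-th ball, $\mathbf w(s,x)=\dot x_j(s)+\mathsf A_j(x-x_j(s))$ with a skew matrix $\mathsf A_j$.*

(S2) *For each window $I\subset[0,T]$ there are $Y_j\in H_0^1(I)$ with $|Y_j|\le1$ and $|\dot Y_j|\lesssim\omega$ such that*
$$\int_IY_j\,\dot x_j\cdot\mathbf e_1\ge\frac{U\tau}4,\qquad\sum_j\Big(\int_IY_jg\Big)^2\lesssim\frac{P\tau}N\int_Ig^2\quad\text{for all }g\in L^2(I).$$

Here $\varepsilon$ is the size of the parcels, $U$ their speed and $\omega$ their frequency of oscillation. The number $N$ counts the essentially different signatures $Y_j$.

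**Proposition 9.** *Let $\mathbf w$ be a stirring with $U\ge U_0$, $\varepsilon\le1$ and $\tau\le T/4$. For every $C\in\mathcal N_n$,*
$$J(C,\mathbf w-\mathbf v)\gtrsim\min\Big\{\frac{U^2\varepsilon^2}{\omega^2+n},\ \frac{N}{\theta n\varepsilon^2}\Big\},\qquad\theta:=\mu_C(2D)+\varepsilon^2+U^{-2}\le3.\tag{8}$$

*Proof.* Fix $l$ with $I^+:=I_l\cup I_{l+1}\subset[0,T]$, and let $t\in I_{l+1}$. Extend the functions $Y_j$ of the window $I_l$ by zero, and use them in Lemma 1 as inputs in the $k$-th noise channel. The responses are
$$\phi_j=bY_j-\psi_j,\qquad\psi_j(s)=\int_0^sS(s,\sigma)f(\sigma)Y_j(\sigma)\,d\sigma,\qquad f=\mathbf w\cdot\nabla b-\alpha\Delta b .$$
Note that $\|f\|_\infty\le2\Lambda_0\beta U$ and $\phi_j(t)=-\psi_j(t)$.

*Step 1: each parcel retains its input.* Let $\chi_j(s,x)=\varepsilon^{-d}\chi((x-x_j(s))/\varepsilon)$. By (S1) and radial symmetry, $\partial_s\chi_j+\mathbf w\cdot\nabla\chi_j=0$ and $\int\chi_j\mathbf w\,dx=\dot x_j$. The first identity gives
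$$\tfrac d{ds}\big(S(s,\sigma)f(\sigma),\chi_j(s)\big)=\alpha\big(S(s,\sigma)f(\sigma),\Delta\chi_j(s)\big).$$
For $\sigma\in I_l$, the pairing on the left therefore changes by at most $2\alpha\kappa\|\Delta\chi\|_{L^1}\|f\|_\infty\le\beta U/24$ between $s=\sigma$ and $s=t$. By the second identity and the choice of $D$ and $U_0$, its value at $s=\sigma$ is within $\beta U/12$ of $\beta\dot x_j(\sigma)\cdot\mathbf e_1$.

Property (S2) now gives $(\psi_j(t),\chi_j(t))\ge\beta U\tau/8$. The functions $g_j=\chi_j(t)/\|\chi_j(t)\|$ are orthonormal, and
$$(\phi_j(t),g_j)^2\gtrsim\varepsilon^dU^2\tau^2.\tag{9}$$

*Step 2: the sensors collect little information in total.* Fix $\vartheta\in C_c^\infty(2D)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $D$. Since $\mathbf w\cdot\nabla\vartheta=0$, Duhamel's formula gives $\|S(s,\sigma)\vartheta-\vartheta\|_\infty\lesssim s-\sigma$. Also $|f|\lesssim U\vartheta+1$. By positivity, for $\sigma\le s$ in $I^+$,
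$$|S(s,\sigma)f(\sigma)|\lesssim U(\vartheta+\tau)+1\quad\text{a.e. in }\Omega .$$
Apply the second inequality of (S2) at a.e. point $x$ to obtain
$$\sum_j\psi_j(s,x)^2\lesssim\frac{P\tau^2U^2}N\big(\vartheta(x)+\varepsilon^2+U^{-2}\big).$$
Let $\theta_l$ be the mean of $\mu_{C,s}(2D)+\varepsilon^2+U^{-2}$ over $s\in I^+$, and let $Q_j=\int_{I^+}(\dot Y_j^2+|C\phi_j|^2)$. By (1),
$$\sum_jQ_j\lesssim P\tau\big(\omega^2+n+\theta_l\,nU^2\tau^2/N\big).\tag{10}$$

*Step 3: summation.* Lemma 1, (9), (10) and the inequality $\sum_j Q_j^{-1}\ge P^2/\sum_j Q_j$ give
$$\operatorname{Tr}\Sigma(t)\ge\sum_j\frac{(\phi_j(t),g_j)^2}{Q_j}\gtrsim\frac{U^2\tau}{\omega^2+n+\theta_l\,nU^2\tau^2/N}.$$
The admissible times $t$ have measure at least $T/2$, and the average of the $\theta_l$ is at most $2\theta$. The right side is convex and decreasing in $\theta_l$. Integration in $t$ and Jensen's inequality prove (8). □

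### 4.3 Time-dependent perturbations

In the next two lemmas, $c_0>0$ is a sufficiently small fixed constant. We take $c_0\le1/(2\Lambda_0)$.

**Lemma 10.** *If $\varepsilon\le c_0$, $\omega=\varepsilon^{-d-2}$ and $0<U\le c_0\omega$, there is a stirring with $N=\varepsilon^{-d}$.*

*Proof.* Let $x_1^0,\dots,x_P^0$ be the points of $8\varepsilon\mathbb Z^d\cap\frac12D$. The path
$$\zeta(\lambda)=\lambda\mathbf e_1+\min\{\lambda,4\varepsilon\}\mathbf e_2,\qquad\lambda\ge0,$$
stays at distance at least $4\varepsilon$ from every nonzero point of $8\varepsilon\mathbb Z^d$. It leads from a lattice site into a lane between two rows.

Let $L$ be the power of two with $P<L\le2P$. Take $P$ nonconstant rows $(H_{jq})_{q\le L}$ of the Sylvester–Hadamard matrix of order $L$. They are orthogonal, have entries $\pm1$, and each sums to zero. Divide every window into $L$ slots of length $h=\tau/L\asymp1/\omega$. At local time $\sigma\in[0,h]$ of slot $q$, set
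$$x_j=x_j^0+\tfrac12(1+H_{jq})\,\zeta\big(U\min\{\sigma,h-\sigma\}\big),\qquad Y_j=H_{jq}\sin(2\pi\sigma/h).$$

All moving parcels have the same displacement, so the centers remain at least $4\varepsilon$ apart. Since $Uh\lesssim c_0$, the balls $\mathbb B(x_j,2\varepsilon)$ remain in $D$. Also $|\dot x_j|\le\sqrt2U$. Hence
$$\mathbf w(s,x)=\sum_j\mathbf W_{\dot x_j(s)}\big((x-x_j(s))/\varepsilon\big)$$
is a flow supported in $D$, bounded by $\Lambda_0U$, and satisfying (S1).

Each parcel moves in half of the slots, so $\int_IY_j\dot x_j\cdot\mathbf e_1=U\tau/\pi$. The $Y_j$ are orthogonal with squared norm $\tau/2$, and Bessel's inequality completes (S2). □

### 4.4 Stationary perturbations

**Lemma 11.** *If $4\varepsilon\le U/\omega\le c_0$ and $\omega\tau\ge2\pi$, there is a smooth stationary stirring with $N=\omega\min\{\varepsilon^2,\varepsilon^{1-d}/U\}$.*

*Proof.* Put $\delta=U/\omega$ and choose $\asymp\delta^{-d}$ disjoint balls of radius $4\delta$ in $D$. In each, use polar coordinates about the center if $d=2$, and cylindrical coordinates with axis parallel to $\mathbf e_3$ if $d=3$. Consider the circles with radii in $[\delta,2\delta]\cap(\delta+4\varepsilon\mathbb Z)$ and, if $d=3$, heights in $[0,\delta]\cap4\varepsilon\mathbb Z$. There are $N_1\asymp\varepsilon^{1-d}/\delta$ circles in total. Their open $2\varepsilon$-neighborhoods are disjoint rings that avoid the axes.

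The set $[\omega,2\omega]\cap(2\pi/\tau)\mathbb Z$ has $N_2\asymp\omega\varepsilon^2$ elements. Assign them as evenly as possible to the circles. On the ring around circle $i$, let $\mathbf w$ be azimuthal with angular velocity $\omega_i$, multiplied by a smooth axisymmetric cutoff. The cutoff takes values in $[0,1]$, equals one within distance $\varepsilon$ of the circle, and is supported in the ring. This field is divergence free and bounded by $5U$.

Place $\lfloor\delta/\varepsilon\rfloor$ equally spaced points on each circle and let them move with the flow. They are at least $4\varepsilon$ apart, and (S1) holds with $P=N_1\lfloor\delta/\varepsilon\rfloor$.

A point on circle $i$, of radius $\rho_i$, has $\dot x_j\cdot\mathbf e_1=\omega_i\rho_i\cos(\omega_is+\varphi_j)$ for some phase $\varphi_j$. On a window $I$ put
$$Y_j(s)=\sin^2(\pi s/\tau)\cos(\omega_is+\varphi_j).$$
Then $|\dot Y_j|\le3\omega$ and $\int_IY_j\dot x_j\cdot\mathbf e_1=\omega_i\rho_i\tau/4\ge U\tau/4$. Each frequency is shared by at most $2P/\min\{N_1,N_2\}$ points. Parseval's identity for $g(s)\sin^2(\pi s/\tau)$ therefore gives the last inequality of (S2). □

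## 5 The Optimization Problem

We begin with the order of the minimax error. Define
$$R(n,M)=n^{-1/2}+\min\big\{n^{-1}(nM^2)^p,\ n^{-2/(d+4)}\big\}.$$

**Theorem 12.** *Fix a regular sequence $(C_n)$, as provided by Lemma 5. There is $n_0$ such that, for all $n\ge n_0$ and $M\in[0,\infty]$,*
$$R(n,M)\lesssim\sup_{\mathbf h\in\mathcal H_M}\inf_{C\in\mathcal N_n}J(C,\mathbf h)\le\mathcal J(n,M)\le\sup_{\mathbf h\in\mathcal H_M}J(C_n,\mathbf h)\lesssim R(n,M).$$

*Proof.* The upper bound follows from Propositions 6(a) and 3(a),(b), since $p<1/2<2/d$. If $M\le n^\gamma$, then $R\le2n^{-1/2}$, and Proposition 7 gives the lower bound.

For larger $M$ we prove an estimate with two extra parameters, which are needed in Theorem 15. Fix $\lambda\in(0,1]$ and let $M\ge\lambda n^\gamma$. Put
$$M'=\min\{M,n^{(d+2)/(d+4)}\},\qquad\omega_*=(nM'^2)^p .$$
Using $1/p=3+2/(d+2)$, one checks that
$$\omega_*\gtrsim\sqrt n,\qquad M'\le\omega_*,\qquad R\asymp\frac{\omega_*}n=M'^2\,\omega_*^{-2-2/(d+2)}.\tag{11}$$
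For $a\in(0,1]$, apply Lemma 10 with $\omega=a\omega_*$, $\varepsilon=\omega^{-1/(d+2)}$ and $U=c_0\min\{M',\omega\}$. For $n\ge n_0(a)$, Proposition 9 applies and $\mathbf h:=\mathbf w-\mathbf v$ belongs to $\mathcal H_M$.

The second term in (8) equals $\omega/(\theta n)\asymp aR/\theta$. We claim that the first is $\gtrsim a^{-2/(d+2)}R$.

- If $M'\le\omega$, this follows from (11) and $\omega^2+n\lesssim\omega_*^2$.
- If $\omega<M'$, then $M'^{(d+4)/(d+2)}\ge a^{1/p}n$. Hence $\omega\ge aM'\ge\sqrt n$ for $n\ge n_0(a)$. The first term is then $\gtrsim\omega^{-2/(d+2)}$, and (11) again gives the claim.

Thus every $C\in\mathcal N_n$ satisfies
$$J(C,\mathbf h)\gtrsim R(n,M)\min\{a^{-2/(d+2)},\ a/\theta\},\tag{12}$$
with a constant independent of $a$. Take $a=\lambda=1$ and use $\theta\le3$. □

The next result concerns stationary perturbations, the kind considered in [9].

**Theorem 13.** *Let $M_\sharp=n^{(d+1)/(d+6)}$. For all large $n$, uniformly in $M$:*

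(a) $\mathcal J^{\rm st}(n,M)\lesssim n^{-1/2}+(M/n)^{4/5}$.

(b) *If $M\le M_\sharp$, then* $\mathcal J^{\rm st}(n,M)\asymp n^{-1/2}+(M/n)^{4/5}$.

(c) *If $M\ge M_\sharp$, then* $\mathcal J^{\rm st}(n,M)\gtrsim\min\{n^{-2/3}M^{2d/(3d+3)},\ n^{-2/(d+3)}\}$.

*In particular, $\mathcal J^{\rm st}(n,M_n)=O(n^{-1/2})$ if and only if $M_n=O(n^{3/8})$.*

*Proof.* Part (a) follows from Propositions 6(a) and 3(a),(c). For $M\le n^{3/8}$, part (b) follows from Proposition 7. In the remaining cases we use Lemma 11, for which (8) becomes
$$J(C,\mathbf w-\mathbf v)\gtrsim\min\Big\{\frac{U^2\varepsilon^2}{\omega^2+n},\ \frac{\omega}{\theta n\max\{1,U\varepsilon^{d+1}\}}\Big\}.\tag{13}$$

Fix $\lambda\in(0,1]$ and let $\lambda n^{3/8}\le M\le M_\sharp/\lambda$. For $a\in(0,1]$, choose
$$U=c_0M,\qquad\varepsilon=a^{-1}(M/n)^{1/5},\qquad\omega=U/(4\varepsilon).$$
Then $\varepsilon\to0$ and $\omega\tau\asymp U\varepsilon\to\infty$, uniformly in this range of $M$. For $n\ge n_0(a)$, Lemma 11 and Proposition 9 therefore apply, and $\mathbf h=\mathbf w-\mathbf v\in\mathcal H_M^{\rm st}$. Moreover,
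$$\omega^2+n\lesssim M^{8/5}n^{2/5},\qquad\omega/n\asymp a(M/n)^{4/5},\qquad U\varepsilon^{d+1}\lesssim a^{-d-1}.$$
Hence, with a constant independent of $a$,
$$J(C,\mathbf h)\gtrsim(M/n)^{4/5}\min\{a^{-2},\ a^{d+2}/\theta\}.\tag{14}$$
Taking $a=\lambda=1$ completes (b).

For (c), put $M'=\min\{M,n^{(d+1)/(d+3)}\}$ and choose
$$U=c_0M',\qquad\varepsilon=\tfrac14c_0M'^{-1/(d+1)},\qquad\omega=\big(nM'^{2d/(d+1)}\big)^{1/3}.$$
The inequality $M'\ge M_\sharp$ gives $4\varepsilon\le U/\omega$ and $\omega\ge\sqrt n$. The upper bound on $M'$ gives $M'\le\omega$, so $U/\omega\le c_0$ and $\omega\tau\to\infty$. Both terms in (13) are $\gtrsim\omega/n$, which is the asserted bound.

Finally, (b) and (c) show that $\sqrt n\,\mathcal J^{\rm st}(n,M_n)\to\infty$ along any subsequence on which $M_n/n^{3/8}\to\infty$. Together with (a), this proves the last assertion. □

The last two theorems describe the optimal layout. In both, $\mathcal J_n$ denotes the minimax value and $\overline J_n(C)$ the worst-case error of $C$, for the perturbation class specified.

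**Theorem 14.** *Consider either $\mathcal H_{M_n}$ with $M_n=o(n^\gamma)$, or $\mathcal H^{\rm st}_{M_n}$ with $M_n=o(n^{3/8})$.*

(a) *We have $\sqrt n\,\mathcal J_n\to T\Phi_*$, and ball networks attain this limit.*

(b) *If $C_n\in\mathcal N_n$ and $\overline J_n(C_n)/\mathcal J_n\to1$, then every weak limit point $\mu$ of $(\mu_{C_n})$ minimizes $\Phi$.*

(c) *Every minimizer of $\Phi$ is supported on the maximum set of $\mathbf b^\top\mathsf D\,\mathbf b$ for some positive definite matrix $\mathsf D$. Some minimizer is supported on at most $m(m+1)/2$ points. If $m=1$, then $\Phi_*=\|b_1\|^2/\|b_1\|_\infty$, and the minimizers are the probability measures supported where $|b_1|$ is maximal.*

*Proof.* Since $\mathbf 0$ is an admissible perturbation, Proposition 7 gives $\liminf\sqrt n\,\mathcal J_n\ge T\Phi_*$.

By Proposition 3(b),(c), every sequence of admissible perturbations satisfies the hypotheses of Proposition 6(b). Apply that result to nearly worst perturbations for the networks of Lemma 5. Since $\mathsf G\mapsto\mathsf G^{-1/2}$ is operator decreasing,
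$$\limsup\sqrt n\,\overline J_n(C_n)\le T(1-1/L)^{-1/2}\,\Phi(\rho\,dx).$$
Positive continuous densities are weakly dense among probability measures, and $\Phi$ is continuous where it is finite. Let $L\to\infty$ and let $\rho\,dx$ approach a minimizer. A diagonal sequence proves (a). Part (b) then follows from Proposition 7.

Part (c) is the standard equivalence argument of design theory [11]. Let $\mu$ be a minimizer and $\mathsf G=\mathsf G(\mu)$. From $\mathsf G^{-1/2}=\pi^{-1}\int_0^\infty(s+\mathsf G)^{-1}s^{-1/2}ds$, the gradient of $\mathsf G\mapsto\operatorname{Tr}(B\mathsf G^{-1/2}B^*)$ is $-\mathsf D$, where
$$\mathsf D=\frac1\pi\int_0^\infty(s+\mathsf G)^{-1}B^*B\,(s+\mathsf G)^{-1}s^{-1/2}\,ds>0 .$$
Differentiating along $(1-t)\mu+t\delta_x$ gives $\mathbf b(x)^\top\mathsf D\,\mathbf b(x)\le\int\mathbf b^\top\mathsf D\,\mathbf b\,d\mu$ for all $x\in\overline\Omega$. This is the assertion on the support.

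The matrices $\mathbf b(x)\mathbf b(x)^\top$ with $x\in\operatorname{supp}\mu$ thus lie in an affine hyperplane of the symmetric matrices. Carathéodory's theorem gives the bound on the number of points. For $m=1$, use $\Phi(\mu)=\|b_1\|^2(\int b_1^2\,d\mu)^{-1/2}$. □

**Theorem 15.** *Fix $\lambda\in(0,1]$. Consider either $\mathcal H_{M_n}$ with $M_n\ge\lambda n^\gamma$, or $\mathcal H_{M_n}^{\rm st}$ with $\lambda n^{3/8}\le M_n\le\lambda^{-1}n^{(d+1)/(d+6)}$. If $C_n\in\mathcal N_n$ and $\overline J_n(C_n)=O(\mathcal J_n)$, then every weak limit point $\mu$ of $(\mu_{C_n})$ satisfies*
$$\operatorname{supp}\mu\supset\{x\in\Omega:\nabla\mathbf b(x)\ne0\}.$$

*Proof.* Suppose that a point with $\nabla\mathbf b\ne0$ lies outside $\operatorname{supp}\mu$. Center the construction of Section 4.2 at that point, with $D$ so small that $\mu(\overline{2D})=0$. Along the subsequence defining $\mu$ we have $\mu_{C_n}(2D)\to0$. Hence $\theta\to0$ in (12) or (14), for each fixed $a$.

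Combine these estimates with the upper bounds of Theorems 12 and 13. Along the subsequence,
$$\liminf\overline J_n(C_n)/\mathcal J_n\gtrsim a^{-2/(d+2)}$$
in both cases, with a constant independent of $a$. Letting $a\downarrow0$ gives a contradiction. □

For one noise mode, Theorems 14 and 15 prescribe incompatible layouts, because $\nabla b_1$ vanishes at every interior maximum of $|b_1|$. Every sequence of networks that is asymptotically optimal for the unperturbed flow is therefore suboptimal by an unbounded factor at the critical perturbation size.

## 6 Conclusion and future work

Under Assumption 1, robustness has no cost at leading order below an explicit perturbation size. At that size, networks of optimal order must spread. Beyond it, the rate $n^{-1/2}$ is lost for every network, and for time-dependent flows Theorem 12 gives the rate that replaces it.

For stationary flows the critical size is sharp, but our rates match only for $M\lesssim n^{(d+1)/(d+6)}$. In two dimensions this range ends at the critical size, and in three dimensions it ends at $n^{4/9}$. Whether Theorem 13(c) is sharp remains open. Other open questions are the exact constant and the optimal density above the critical size, the effect of Sobolev constraints on the perturbation, and the best rate for a filter that does not know the flow. Our lower bounds apply to such filters as well.

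## References

[1] A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.*, 24:277–304, 2014.

[2] A. Bensoussan. *Filtrage optimal des systèmes linéaires*. Dunod, 1971.

[3] A. Bensoussan. Optimization of sensors' location in a distributed filtering problem. In *Stability of Stochastic Dynamical Systems*, pages 62–84. Springer, 1972.

[4] B. Z. Bobrovsky and M. Zakai. A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory*, 22:45–52, 1976.

[5] J. A. Burns and C. N. Rautenberg. The infinite-dimensional optimal filtering problem with mobile and stationary sensor networks. *Numer. Funct. Anal. Optim.*, 36:181–224, 2015.

[6] Y. Daon. Clusterization in D-optimal designs: the case against linearization. arXiv:2007.12032, 2020.

[7] T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 19:215–220, 1970.

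[8] I. C. Gohberg and M. G. Kreĭn. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[9] M. Hintermüller, C. N. Rautenberg, M. Mohammadi, and M. Kanitsar. Optimal sensor placement: A robust approach. WIAS Preprint 2287, 2016.

[10] S. Ihara. *Information Theory for Continuous Systems*. World Scientific, 1993.

[11] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, 2:849–879, 1974.

[12] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

[13] J. Picard. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.*, 46:1098–1125, 1986.

[14] V. Tzoumas, A. Jadbabaie, and G. J. Pappas. Sensor placement for optimal Kalman filtering: Fundamental limits, submodularity, and algorithms. arXiv:1509.08146, 2015.

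[15] X. Wang, D. R. Agrawal, and D. Panagou. Kalman-Bucy filtering with randomized sensing: Fundamental limits and sensor network design for field estimation. arXiv:2511.03740, 2025.

[16] M. Zhang and K. Morris. Sensor choice for minimum error variance estimation. *IEEE Trans. Automat. Control*, 63:315–330, 2018.
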